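# Round Complexity of Distributed Empirical Risk Minimization on Sparse Data: A Separation between Logistic and Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed solvers for linear models exchange vectors with one entry per feature, and they are mostly run on sparse data. We study how many such rounds are needed in the worst case when messages may be arbitrary functions of the local data. With $n$ features and three nonzeros per instance, we prove that every randomized protocol with $O(n\log n)$-bit messages needs $n^{1/8-o(1)}$ rounds to minimize the L2-regularized logistic or squared hinge loss within a factor of two, at penalty parameter $C=n^3$. Polynomially many rounds remain necessary with messages of $n^{2-\delta}$ bits. Ridge regression on the same data takes polylogarithmically many rounds. We also give matching bounds for moderate $C$. Suppose there are $l$ instances of norm at most one with at most $s\le\sqrt n$ nonzeros each, and that $R=\min\{(Cls/n)^{1/3},\,ls/n\}$ lies between a large constant and $s$. Then, up to logarithmic factors, $R$ rounds are necessary and sufficient to reach inverse-polynomial accuracy for all three losses.

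## 1 Introduction

When the training instances of a linear model are spread over many machines, the number of communication rounds is a main cost of training. Lee, Wang, Chen and Lin [10] designed the limited-memory common-directions method around this cost. An iteration sums one vector of length $n$ and one small projected Hessian across the machines. In their logistic regression experiments, the method was usually faster than L-BFGS and a trust region Newton method. Seven of their eight data sets are sparse. This raises the question of how few rounds any method could use on sparse data.

There is reason to hope for very few. The Hessian is well approximated by about $n\log n$ reweighted instances, so for very sparse data a full Newton step costs little more communication than a gradient. The standard lower bound [1] does not exclude such a solver. It restricts the vectors that an algorithm may form, and its hard instance is a tridiagonal quadratic, which an unrestricted protocol can transmit in a constant number of rounds.

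We show that this hope fails for classification, and we determine the number of rounds in a wide range of parameters. Our lower bounds are for worst-case data and partitions, and they place no restriction on local computation. Our contributions are as follows.

1. We prove that logistic regression and L2-loss SVM with three nonzeros per instance and $C=n^3$ need $n^{1/8-o(1)}$ rounds of $O(n\log n)$ bits. The bound already holds for finding any hyperplane that separates data of margin $1/n$.
2. Ridge regression on such data needs only polylogarithmically many rounds, so the losses are exponentially separated. It follows that Newton-type methods run at polylogarithmic precision need polynomially many iterations, however they choose their instance weights.
3. For $s\le\sqrt n$ and inverse-polynomial accuracy, we determine the round complexity of ridge regression up to logarithmic factors. We do the same for the two classification losses when $\min\{(Cls/n)^{1/3},ls/n\}\le s$.

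The lower bounds are the new part. The upper bounds adapt known sampling methods [7, 9] to messages of finite length.

Section 2 gives the model and the main idea, Section 3 the theorems, and Section 4 their consequences for existing solvers. Related works are in Section 5, and Section 6 concludes. Complete proofs follow the references.

## 2 Our Approach

We consider the empirical risk minimization (ERM) problem

$$\min_{w\in\mathbf R^n}\quad f(w)\equiv\frac12\|w\|^2+C\sum_{i=1}^l\xi(y_ix_i^Tw),\tag{2.1}$$

where $y_i\in\{-1,1\}$ and $C>0$. The loss $\xi(z)$ is the logistic loss $\log(1+e^{-z})$, the squared hinge loss $\max(0,1-z)^2$, or the squared loss $(1-z)^2$. The last gives ridge regression. The matrix $X$ has rows $x_i^T$, and $f^*$ is the optimal value. As in the experiments of [10], accuracy is relative: $w$ is *$\epsilon$-accurate* if $f(w)-f^*\le\epsilon f^*$.

**2.1 The Communication Model.** The instances are partitioned among $K$ machines. A *round* is one allreduce operation. Each machine supplies $b$ words, that is, $b$ integers modulo $2^\omega$, and all machines receive the coordinatewise sum. The words may be arbitrary functions of the local data, the earlier sums and shared randomness.

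The output is a function of the sums and the shared randomness. A model stored in pieces, as in [10], can be published in one more round. A protocol must succeed with probability at least $3/4$ on every admissible input and partition.

If the machines are split into two groups, played by Alice and Bob, a round can be simulated by one message of $b\omega$ bits in each direction. Our lower bounds use only this fact.

**2.2 Two Uses of Sampling.** Sending a sparse instance is cheap, and there are two known ways to exploit this. For a quadratic objective, a sample drawn according to leverage scores gives a constant-quality preconditioner [9, 20]. For a general smooth loss, one uniform sample can be reused in every step of an accelerated proximal method [7]. The cost of the first approach is logarithmic in $C$, while that of the second is polynomial. We show that a polynomial dependence on $C$ cannot be avoided for classification.

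**2.3 The Proposed Construction.** We reduce from pointer chasing, in which Alice and Bob alternately apply their private functions to a pointer. If each pointer had its own feature, the input would fit in a few messages. We therefore represent a pointer by a set of features, called a *box*, and let boxes overlap. Private instances impose inequalities $w_v>w_u$ that copy each box to its successor. Because of the overlaps, many wrong boxes receive partial copies.

Averaging over each box would suppress the partial copies, but it appears to need dense instances or one feature per box. We avoid both by making boxes product sets and averaging along one axis at a time. The intermediate features are shared by all boxes through maxima. Maxima and averages commute with adding a constant, so errors add from layer to layer instead of multiplying. This keeps the margin inverse polynomial.

## 3 Complexity Analysis

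All results use the following conventions.

ASSUMPTION 1. *Each $x_i$ has norm at most one and at most $s\le n$ nonzeros, which are multiples of $2^{-\omega}$. Moreover, $2\le K\le n\le b$, $0<\epsilon\le1$, and $\omega\ge c_1\log(nl(C+1/C)/\epsilon)$ for a sufficiently large absolute constant $c_1$.*

We begin with the main result.

THEOREM 3.1. *Fix $\delta\in(0,1/8)$, let $n$ be sufficiently large, and suppose that a round carries $B=b\omega\le n^{2-\delta}$ bits. Consider data with $s=3$ and $l\le n^2$ for which some unit vector $w$ satisfies $y_ix_i^Tw\ge1/n$ for all $i$. Every protocol for either of the following tasks needs at least*

$$(n^2/B)^{1/8-\delta}\tag{3.2}$$

*rounds.*

*(a) Find $w$ with $y_ix_i^Tw>0$ for all $i$.*

*(b) Find a $1$-accurate solution of (2.1) with $C=n^3$ and the logistic or squared hinge loss.*

*The same bound holds for the number of passes of a randomized streaming algorithm with $B$ bits of memory.*

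The next theorem shows that the difficulty does not come from linear algebra.

THEOREM 3.2. *Let $D$ be diagonal with entries in $[0,2^\omega]$, where $D_{ii}$ is either public or an $O(\omega)$-bit number stored with instance $i$. Let $g$ be a sum of $K$ locally known vectors of norm at most $2^\omega$. With probability $1-2^{-\omega}$, the solution of*

$$(I+X^TDX)p=g\tag{3.3}$$

*can be found to within $2^{-\omega}$ in $O(\omega+\omega^2ns/b)$ rounds. In particular, this many rounds give an $\epsilon$-accurate solution of ridge regression.*

For $s=3$, $b=n$ and $\omega=\Theta(\log n)$, ridge regression thus takes $O(\log^2n)$ rounds on the data of Theorem 3.1, while the other two losses take $n^{1/8-o(1)}$.

We next examine the dependence on $C$. Define

$$R\equiv\min\left\{\left(\frac{Cls}{b}\right)^{1/3},\ \frac{ls}{b}\right\}.\tag{3.4}$$

THEOREM 3.3. *For each of the three losses, an $\epsilon$-accurate solution can be found in $O(\omega^2(1+R))$ rounds.*

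THEOREM 3.4. *Let $s\le\sqrt b$ and $\epsilon\le1/(Cl)$, and suppose that $R'\equiv\min\{R,\,ns/b\}$ exceeds a sufficiently large absolute constant. For each of the three losses, every protocol that finds an $\epsilon$-accurate solution needs $\Omega\big(R'/(\omega\log^2s)\big)$ rounds.*

Combining Theorems 3.2–3.4 gives matching bounds.

COROLLARY 3.1. *Let $b=n$, and assume the hypotheses of Theorem 3.4. Up to factors polynomial in $\omega$, the round complexity of ridge regression is $\min\{R,s\}$. If $R\le s$, the round complexity for all three losses is $R$.*

The three losses are therefore equally hard until the number of rounds reaches $s$. Ridge regression becomes no harder after that point. Theorem 3.1 shows that the classification losses do.

## 4 Application on Existing Solvers

**4.1 Common-directions and Newton-type Methods.** An iteration of [10] with $m$ stored directions communicates $O(n+m^2)$ words, plus one number for each line search trial. Suppose $m\le\sqrt n$ and the words have polylogarithmic length. By Theorem 3.1, every choice of directions needs $n^{1/8-o(1)}$ iterations and trials in the worst case.

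A Newton system for (2.1) has the form (3.3), so the obstacle persists if such systems are solved for free.

COROLLARY 4.1. *Let $\omega$ be polylogarithmic in $n$ and $b=n$. Consider a method whose iterations each consist of $O(1)$ rounds and one solve of a system as in Theorem 3.2, with $D$ and $g$ chosen from the local data and the history in any way. Suppose it completes a task of Theorem 3.1 with probability $4/5$ whenever the solves have error at most $2^{-\omega}$. Then it needs $n^{1/8-o(1)}$ iterations.*

Indeed, Theorem 3.2 simulates an iteration in $O(\omega^2)$ rounds. The failure probabilities of at most $n$ solves add up to $o(1)$.

**4.2 Cost in Terms of the Data Size.** Writing $\#\text{nnz}$ for $ls$, the first term of (3.4) with $b=n$ is $(C\cdot\#\text{nnz}/n)^{1/3}$. Take $C=1$, and let $s$ be the average number of nonzeros per instance. Then all seven sparse data sets of [10] have dimensions with $s\le\sqrt n$ and $R\le s$. For example, criteo has $s\approx39$, $\sqrt n\approx1000$ and $R\approx12$. These data sets thus lie in the range where the three losses behave alike. Our bounds are worst-case and lose logarithmic factors, so they do not predict the number of rounds on a particular data set.

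## 5 Related Works

The common-directions method is from [23]. Its limited-memory version [10] was developed further in [11]. Methods such as [12, 25] save rounds by using statistical similarity between machines or extra samples stored on them, neither of which we assume.

Arjevani and Shamir [1] prove multi-round lower bounds under a structural assumption, and an assumption-free bound for one round. They ask for assumption-free bounds with several rounds. Theorems 3.1 and 3.4 are bounds of this kind, and the proof of the latter rotates the links of their chain. Oracle lower bounds for quadratics, such as [19], do not apply to arbitrary messages. The works [5, 22] study the total number of bits for regression and linear programming, and [2] studies rounds for linear programs of low dimension.

The closest lower bounds that we know for sparse constraints concern directed reachability, which is a system of inequalities with two variables each. They give about $\log n/\log\log n$ passes with nearly linear memory [6], and about $\sqrt{\log n}$ passes with nearly quadratic memory [3]. Theorem 3.1 obtains a polynomial bound by allowing a third variable. We know of no earlier polynomial bound for constant sparsity with inverse-polynomial margin.

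Its proof uses the pointer chasing bound of [13], which follows [15, 24], and the polynomial set systems of [16]. In the proof of Theorem 3.4, we reveal extra information until a conditional covariance becomes small, an idea related to the decompositions of [4].

The protocol of Theorem 3.2 uses the recursion on the regularizer from [9]. That of Theorem 3.3 is the sample reuse method of [7], which we analyze with the random rounding of [17].

## 6 Conclusions

Sparsity makes Newton systems cheap to solve across machines, but in the worst case logistic regression and L2-loss SVM still need polynomially many rounds with three nonzeros per instance. For $s\le\sqrt n$ and moderate $C$, the number of rounds follows a cube-root law up to logarithmic factors.

We do not claim that the exponent $1/8$ is optimal. We also leave unresolved the case of two nonzeros per instance, the exact dependence on $C$ for classification when $R>s$, and randomly partitioned data.

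# Supplementary Material

## I Proof of Theorem 3.1

Alice and Bob hold independent uniformly random functions $\pi_A,\pi_B:[N]\to[N]$. Let $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. We use the following result.

**Pointer chasing bound** [13]. *A deterministic protocol that has at most $T-1$ messages, the first from Alice, and computes $a_T\bmod2$ with probability at least $2/3$ sends $\Omega(N/T)$ bits.*

**I.1 Parameters.** Constants in this proof may depend on $\delta$. Let

$$Q=n^2/B\in[n^\delta,n],\qquad k=16\lceil1/\delta\rceil^2,\qquad d=\lceil1/\delta\rceil k.$$

Let $q$ be the largest power of two with $q^{8d}\le Q$, so $q\ge n^{\Omega(1)}$. Let $S$ be the largest even integer not exceeding $n/q^{3d}$, and put

$$N=S^2,\qquad T=q^{d-2k},\qquad\Lambda=\lceil4\log_2n\rceil,\qquad\theta=(2k/q)^{d-k}.$$

We have $k/d\le\delta$ and $n\le Q^{1/\delta}\le q^{16d/\delta}\le q^{k^2}$. Hence, for large $n$,

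$$T=\Omega(Q^{1/8-\delta/4}),\qquad S\le q^{k^2},\qquad T\Lambda\theta\le\frac1{10},\qquad\frac N{T^2B}\ge\frac{q^{4k}}4.\tag{I.1}$$

**I.2 The Averaging Operator.** Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal G$ be the set of polynomials over $\mathbb F$ of degree less than $k$. The graph of $g\in\mathcal G$ is $\Gamma_g=\{(x,g(x)):x\in\mathbb F\}$. Distinct graphs share fewer than $k$ points. For $\varphi:\mathbb F^2\to\mathbf R$, define

$$(M\varphi)(p)=\max_{g\in\mathcal G:\ p\in\Gamma_g}\ \frac1q\sum_{p'\in\Gamma_g}\varphi(p').$$

A *cell* is a copy of $(\mathbb F^2)^d$. For a function on a cell, let $\mathcal M$ apply $M$ along each of the $d$ axes in turn. The following properties are immediate from the definition.

- $\mathcal M$ is monotone and subadditive.
- $\mathcal M(\varphi+c)=\mathcal M\varphi+c$ for every constant $c$.
- $\mathcal M(\varphi_1\otimes\dots\otimes\varphi_d)=M\varphi_1\otimes\dots\otimes M\varphi_d$ when all $\varphi_j\ge0$.

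The *box* of $\mathbf g=(g_1,\dots,g_d)\in\mathcal G^d$ is $\Gamma_{g_1}\times\dots\times\Gamma_{g_d}$. Its points are $P_{\mathbf g}(\mathbf x)=((x_j,g_j(x_j)))_{j\le d}$ for $\mathbf x\in\mathbb F^d$.

Let $\psi_{\mathbf g}$ be the image under $\mathcal M$ of the indicator of this box. Then $\psi_{\mathbf g}=\bigotimes_j\psi_{g_j}$, where $\psi_g=M\mathbf 1_{\Gamma_g}$ equals $1$ on $\Gamma_g$ and is at most $k/q$ elsewhere.

Identify $\mathcal G$ with the field of $q^k$ elements. The Reed–Solomon code of length $d$ and dimension $k$ over this field has $q^{k^2}$ words, and any two agree in fewer than $k$ positions. By (I.1), we can select a set $\mathcal C\subset\mathcal G^d$ of $S$ of these words.

LEMMA I.1. *Let $\mathbf g\ne\mathbf g'$ belong to $\mathcal C$, and let $\mathbf g''\in\mathcal G^d$. Define $\varphi(P_{\mathbf g''}(\mathbf x))=\psi_{\mathbf g}(P_{\mathbf g'}(\mathbf x))$, and let $\varphi$ vanish outside the box of $\mathbf g''$. Then $\mathcal M\varphi\le\theta$ everywhere.*

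*Proof.* We have $\varphi=\bigotimes_j\varphi_j$, where $\varphi_j\ge0$ is supported on $\Gamma_{g_j''}$ and takes there the values of $\psi_{g_j}$ on $\Gamma_{g_j'}$. Therefore

$$M\varphi_j\le\frac1q\sum_p\varphi_j(p)=\frac1q\sum_{p\in\Gamma_{g_j'}}\psi_{g_j}(p).$$

The right side is at most $1$. It is at most $2k/q$ when $g_j\ne g_j'$, which holds for at least $d-k$ indices. ∎

**I.3 The Circuit.** A *layer* consists of $S$ cells. Assign pointer $a\in[N]$ to cell $a\bmod S$, and give it the $\lceil a/S\rceil$-th word of $\mathcal C$. Pointers in the same cell then have different words. The parity of a pointer equals that of its cell.

Write $P_a(\mathbf x)$ for the points of the box of $a$. Write $\psi_a$ for the corresponding function $\psi_{\mathbf g}$, extended by zero to the other cells.

We define functions $u_t,v_t$ on layers $t=0,\dots,T$. Let $u_0$ be the indicator of the box of $a_0$, and let

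$$v_t=\mathcal Mu_t\ \text{ in each cell},\qquad u_t(p)=\max\Big(\{0\}\cup\big\{v_{t-1}(P_a(\mathbf x)):P_{\pi_t(a)}(\mathbf x)=p\big\}\Big).$$

Let $z_0$ and $z_1$ be the maxima of $v_T$ over the even and the odd cells. All these values lie in $[0,1]$.

Call $(\pi_A,\pi_B)$ *good* if, for every ordered pair of cells, each function maps at most $\Lambda$ pointers of the first cell into the second. Each such count is binomial with parameters $S$ and $1/S$. It exceeds $\Lambda$ with probability at most $1/\Lambda!\le2n^{-4}$. The input is therefore good with probability $1-o(1)$.

LEMMA I.2. *We have $v_t=1$ on the box of $a_t$. For a good input, $v_t\le\psi_{a_t}+t\Lambda\theta$ everywhere.*

*Proof.* Both claims hold for $t=0$. If $v_{t-1}=1$ on the box of $a_{t-1}$, then $u_t=1$ on the box of $a_t$. The same follows for $v_t$ by monotonicity.

For the second claim, let $\varphi_a$ be supported on the box of $\pi_t(a)$, with $\varphi_a(P_{\pi_t(a)}(\mathbf x))=\psi_{a_{t-1}}(P_a(\mathbf x))$. By induction,

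$$u_t\le(t-1)\Lambda\theta+\sum_a\varphi_a.$$

Here $\varphi_a=0$ unless $a$ lies in the cell of $a_{t-1}$. The term with $a=a_{t-1}$ is the indicator of the box of $a_t$, and its image under $\mathcal M$ is $\psi_{a_t}$. Each cell of layer $t$ contains at most $\Lambda$ other nonzero terms. By Lemma I.1, each of them has image at most $\theta$. The first two properties of $\mathcal M$ give the claim. ∎

For a good input, it follows that $z_{a_T\bmod2}=1$ and that the other output is at most $1/10$.

We now realize this computation by max gates and two-input average gates. Each average of $q$ values is computed by a binary tree of average gates. One application of $M$ uses $q^k(q-1)$ average gates, and $q^2$ max gates with $q^{k+1}$ incoming wires in total. There are $dq^{2d-2}$ applications per cell.

Hence the number of gates, and the number of wires other than those between consecutive layers, are both $O(TSq^{2d+k})=O(n/q^k)$. There are $TNq^d\le n^2/q^{4d}$ wires between consecutive layers. They are the only part of the circuit that depends on $\pi_A$ and $\pi_B$.

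The gates can be assigned levels $1,\dots,L$, increasing along wires, with $L=O(T\log q)$. Denote the value of gate $\gamma$ by $\operatorname{val}(\gamma)$.

**I.4 The Data.** Use one feature for each gate and one extra feature $\star$, and pad to $n$ features. Impose the following inequalities.

1. $w_\star>0$, and $w_\gamma>0$ for each gate $\gamma$ that holds a value $u_t(p)$.
2. $w_\gamma>w_\star$ for each gate that holds a value $u_0(p)=1$.
3. $w_\gamma>w_\beta$ for each wire from $\beta$ into a max gate $\gamma$.
4. $w_\gamma>(w_\beta+w_{\beta'})/2$ for each average gate $\gamma$ with inputs $\beta,\beta'$.
5. $\frac32w_\star>w_{z_0}+w_{z_1}$.

After multiplication by $1/4$, each has the form $x^Tw>0$, where $\|x\|\le1$ and $x$ has at most three nonzeros, all multiples of $1/8$. Make each $x$ an instance with label $+1$. (Any instance $(x,+1)$ may be replaced by $(-x,-1)$.) There are at most $n^2$ instances.

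*Every separating vector reveals the answer.* Induction over levels gives $w_\gamma\ge w_\star\operatorname{val}(\gamma)$. So $w_{z_j}\ge w_\star$ for $j=a_T\bmod2$. Inequality 5 then gives $w_{z_{1-j}}<w_\star/2$. Comparing these two coordinates determines $j$.

*Good inputs have a margin.* Set $w_\star=1$ and

$$w_\gamma=\operatorname{val}(\gamma)+\frac{\operatorname{level}(\gamma)}{10L}.$$

Inequalities 1–4 have slack at least $1/(10L)$. The right side of inequality 5 is at most $1.3$. Since $\|w\|\le2\sqrt n$ and $T\le n^{1/8}$, the margin is at least $1/(80L\sqrt n)\ge1/n$.

**I.5 The Reduction.** Alice receives the instances that come from $\pi_A$ and the public ones. Bob receives those that come from $\pi_B$.

A protocol for (a) with $r\le T/5$ rounds computes $a_T\bmod2$ with probability $3/4-o(1)$, using fewer than $T-1$ messages and $O(TB)$ bits. We may fix its randomness by averaging. Since $TB=o(N/T)$ by (I.1), this contradicts the pointer chasing bound. Thus $r>T/5$, which exceeds (3.2) for large $n$.

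A streaming algorithm is simulated by passing its memory twice per pass and sending one final bit, so the same argument applies.

For (b), both losses are nonincreasing and satisfy $\xi(z)\le e^{-z}$ for $z\ge0$. Evaluate $f$ at $n\log(Cl)$ times a unit vector of margin $1/n$. This gives

$$f^*\le\tfrac12n^2\log^2(Cl)+1.$$

For $C=n^3$ and large $n$, we have $2f^*<C\xi(0)$. A vector with $f(w)\le2f^*$ therefore has $y_ix_i^Tw>0$ for every $i$, and so solves (a). ∎

## II Proof of Theorem 3.2

Two observations are used here and in Section III.

First, a sum of locally known vectors with entries bounded by $2^{O(\omega)}$ can be computed to accuracy $2^{-c\omega}$, for any constant $c$, in $O(1)$ rounds. It suffices to split each rounded entry into $O(1)$ half-words, which leaves room for carries.

Second, $f^*\ge\min\{1/8,Cl/4\}$, as one sees by treating $\|w\|\ge1/2$ and $\|w\|<1/2$ separately. Also, $\nabla f$ is $(1+2Cl)$-Lipschitz. Hence every point within $2^{-\omega}$ of the minimizer is $\epsilon$-accurate.

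Let $A_j=2^jI+X^TDX$. For $j=2\omega,\dots,0$, we construct a public matrix $\tilde A_j$ with

$$\tfrac12A_j\preceq\tilde A_j\preceq\tfrac32A_j.\tag{II.1}$$

Since $X^TDX\preceq2^{2\omega}I$, we can start with $\tilde A_{2\omega}=2^{2\omega}I$.

Given $\tilde A_j$, put $\tau_i=D_{ii}x_i^TA_{j-1}^{-1}x_i$ and $\tilde\tau_i=3D_{ii}x_i^T\tilde A_j^{-1}x_i$. From $A_{j-1}\preceq A_j\preceq2A_{j-1}$, we get $\tau_i\le\tilde\tau_i\le6\tau_i$. Also $\sum_i\tau_i\le n$.

The owner of instance $i$ publishes it, together with $D_{ii}$, independently with probability $p_i=\min\{1,c\omega\tilde\tau_i\}$. Every receiver can recompute $p_i$. Set

$$\tilde A_{j-1}=2^{j-1}I+\sum_{i\text{ published}}\frac{D_{ii}}{p_i}x_ix_i^T.$$

Its mean is $A_{j-1}$. After conjugation by $A_{j-1}^{-1/2}$, every summand with $p_i<1$ has norm at most $1/(c\omega)$, and the deterministic part can be split into pieces of that size.

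The matrix Chernoff inequality [21] states that a sum of independent positive semidefinite matrices of norm at most $\eta$, with mean $I$, lies between $I/2$ and $3I/2$ except with probability $2ne^{-\Omega(1/\eta)}$. For large $c$, (II.1) therefore fails at this stage with probability at most $2^{-3\omega}$. By the scalar Chernoff bound, $O(\omega n)$ instances are published, except with probability $2^{-3\omega}$.

The machines exchange their counts in one round and then write the instances into disjoint slots. Each stage takes $O(1+\omega ns/b)$ rounds.

Finally, iterate $p\leftarrow p-\frac12\tilde A_0^{-1}(A_0p-g)$ from $p=0$. By (II.1), each step contracts the error by $2/3$ in the $A_0$-norm. So $O(\omega)$ steps suffice, with each residual computed to accuracy $2^{-c\omega}$ in $O(1)$ rounds.

Ridge regression is the case $D=2CI$ and $g=2C\sum_iy_ix_i$. ∎

## III Proof of Theorem 3.3

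Publishing all instances takes $O(1+ls/b)$ rounds, so it remains to obtain the cube-root term. Put $\gamma=1+(Cls/b)^{2/3}$, and define

$$F_z(w)=f(w)+\frac\gamma2\|w-z\|^2,\qquad f_\gamma(z)=\min_wF_z(w).$$

The function $f_\gamma$ has the same minimizer and minimum as $f$. It is $\gamma$-smooth and $\gamma/(1+\gamma)$-strongly convex. A gradient step of length $1/\gamma$ from $z$ gives $\operatorname{prox}(z)=\arg\min F_z$.

**III.1 The Outer Iteration.** By [18, Proposition 4], Nesterov's method on $f_\gamma$, started at $0$ with gradient errors of norm at most $e$, produces iterates $\bar z_j$ with

$$\sqrt{f_\gamma(\bar z_j)-f^*}\le\big(1-(1+\gamma)^{-1/2}\big)^{j/2}\sqrt{2f(0)}+2je.$$

Thus $k=O(\omega\sqrt\gamma)$ steps reach distance $2^{-\omega}$ from the minimizer, even if every proximal point is rounded to a grid of a suitable mesh $\Delta=2^{-O(\omega)}$. All points visited have norm $2^{O(\omega)}$.

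We use an independent, uniformly shifted grid in each step. The *ideal run* is the one that rounds exact proximal points.

**III.2 The Inner Iteration.** The function $F_z$ is $(1+\gamma)$-strongly convex. It is an average of $l$ convex terms, each with smoothness constant $2Cl+1+\gamma$. By [8, Theorem 1], an SVRG epoch with one full gradient and $O(1+Cl/\gamma)$ uniformly sampled instances halves the expected optimality gap.

An epoch whose full gradient has rounding error $e$ is an exact epoch for $F_z(w)+e^Tw$. By strong convexity, the square roots of the optimality gaps of these two functions differ by at most $\|e\|$ at every point. Let $d_j$ be the square root of the expected gap after $j$ epochs, and suppose $\|e\|\le\bar e$ throughout. Then

$$d_{j+1}\le(d_j+\bar e)/\sqrt2+\bar e,\qquad\text{so}\qquad d_j\le2^{-j/2}d_0+6\bar e.$$

Take $\Delta'=\Delta/(200nk)$, and fix $z$ of norm $2^{O(\omega)}$. By Markov's inequality, $O(\omega)$ epochs started at $z$ come within $\Delta'$ of $\operatorname{prox}(z)$, with all full gradients bounded by $2^{O(\omega)}$, except with probability $1/(100k)$.

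**III.3 Reusing the Sample.** Draw the random choices for these epochs once, publish the sampled instances, and use the same choices in every outer step. The ideal run is independent of these choices. So, except with probability $1/100$, the inner iteration succeeds at all $k$ of its centers.

Each ideal proximal point is independent of the shift used to round it. It lies within $\Delta'$ of a rounding boundary with probability at most $2n\Delta'/\Delta=1/(100k)$. By induction over the steps, the actual run equals the ideal run with probability at least $0.98$.

Publishing the sample takes $O(1+\omega(1+Cl/\gamma)s/b)$ rounds. The full gradients take $O(\omega^2\sqrt\gamma)$ rounds. Both are $O(\omega^2(1+(Cls/b)^{1/3}))$. ∎

## IV Proof of Theorem 3.4

**IV.1 Products of Rotations.** Let $h\le p$ and $\nu=Jh$. Alice holds $U_1,\dots,U_\nu$ and Bob holds $V_1,\dots,V_\nu$, all independent and Haar distributed in $SO(p)$. Split the indices into $J$ consecutive chains of length $h$. Let $a_i=e_1$ if $i$ starts a chain, and $a_i=V_{i-1}U_{i-1}a_{i-1}$ otherwise.

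LEMMA IV.1. *Let $p$ be sufficiently large. Let $\Pi$ be the transcript of a deterministic protocol in which Alice and Bob alternate, send $r\le p$ messages each, and use at most $B$ bits in total. Then*

$$\frac1\nu\sum_{i=1}^\nu\mathbb E\big\|\mathbb E[U_ia_i\mid\Pi]\big\|^2=O\left(\frac rh+\Big(1+\frac B\nu\Big)\frac{\log^2p}{p^2}\right).$$

*Proof.* We use concentration on $SO(p)$ [14, Chapter 5]. There is an absolute constant $c_0\ge1$ such that a function $F$ that is $L$-Lipschitz in the Frobenius norm satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{c_0t^2L^2/(4p)}$. Consequently,

$$\Pr[F\ge\mathbb EF+t]\le e^{-pt^2/(c_0L^2)},\qquad\|\mathbb E_\mu U\|_F^2\le\frac{c_0}p\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}).\tag{IV.1}$$

The second inequality follows from the variational formula for relative entropy, applied to a linear $F$.

Let $\Pi_k$ denote the first $k$ messages, and let $\mathsf U$ and $\mathsf V$ denote the two inputs. These inputs are independent given $\Pi_k$. Put

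$$I_i=I(U_i;\Pi\mid U_{<i}),\qquad I_i'=I(V_i;\Pi\mid\mathsf U,V_{>i}).$$

By the chain rule, $\sum_iI_i\le B$ and $\sum_iI_i'\le B$.

*Step 1: bounding the conditional covariance.* Fix $i$. We build increasing $\sigma$-fields $\mathcal G$, starting from $\sigma(U_{<i})$ and adding the messages one at a time. Write

$$\bar U=\mathbb E[U_i\mid\mathcal G],\qquad\Sigma=I-\bar U^T\bar U,\qquad\lambda=\log(2p+1),\qquad\Lambda=4c_0\lambda^2.$$

After each message, check whether

$$\operatorname{Var}(u^TU_ix\mid\mathcal G)\le\frac\Lambda p\,x^T(\Sigma+I/p)x\quad\text{for all unit }u,x.\tag{IV.2}$$

If not, take the first violating pair in a fixed countable dense list, add $\lfloor p\,u^TU_ix\rfloor$ to $\mathcal G$, and check again. These extra values are used only in the analysis.

Let $\Psi=-\log\det(I-\bar U^T\bar U/(1+1/p))$, so that $0\le\Psi\le\lambda\|\bar U\|_F^2$. For any refinement of $\mathcal G$ that changes $\bar U$ by $\Delta$, put $D=\mathbb E[\Delta^T\Delta\mid\mathcal G]$. The new $\Sigma$ has conditional mean $\Sigma-D$. By convexity, $\Psi$ increases in conditional expectation by at least

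$$\operatorname{tr}\big((\Sigma+I/p)^{-1}D\big)\ge\frac{x^TDx}{x^T(\Sigma+I/p)x}.$$

An extra value leaves variance at most $1/(4p^2)$ in $u^TU_ix$. It therefore increases $\Psi$ by at least $\Lambda/(2p)$ in expectation.

Cap the number of extra values at any finite level, and let $E$ be their expected number. Each takes at most $2p+1$ values, so $I(U_i;\mathcal G)\le I_i+E\lambda$. By (IV.1),

$$\frac{E\Lambda}{2p}\le\frac{c_0\lambda}p(I_i+E\lambda),\qquad\text{that is,}\qquad E\lambda\le I_i.$$

Removing the cap shows that the process stops almost surely. Let $\mathcal G_k,\bar U_k,\Sigma_k$ describe its state after message $k$ and the extra values that follow it. Then (IV.2) holds for each $\mathcal G_k$, we have $\bar U_0=0$, and

$$\mathbb E\|\bar U_{2r}\|_F^2\le2c_0I_i/p.\tag{IV.3}$$

The extra values are functions of $\Pi_k$ and $U_{\le i}$, so $\mathsf U$ and $\mathsf V$ remain independent given $\mathcal G_k$.

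*Step 2: a quantity that telescopes along a chain.* Define

$$\rho_i^k=\mathbb E[a_ia_i^T\mid\Pi_k,\mathsf U,V_{\ge i}],\qquad\sigma_i^k=\mathbb E[V_iU_i\rho_i^kU_i^TV_i^T\mid\Pi_k,\mathsf U,V_{>i}].$$

Both have trace one, and $\sigma_i^k=\rho_{i+1}^k$ within a chain. Put $\vartheta=64/p$ and

$$\Phi(\rho)=\vartheta\log\det(I+\rho/\vartheta)\in[0,1],\qquad\chi_i^k=\mathbb E[\Phi(\sigma_i^k)-\Phi(\rho_i^k)].$$

Then $\sum_i\chi_i^k\le J$ for every $k$.

Fix $i,k$, omit them from the notation, and condition on $\mathcal G_k$ and $V_{>i}$. Now $U=U_i$ and $V=V_i$ are independent, and the law of $U$ satisfies (IV.2). The matrix $\rho$ is a function of $V$, and $\sigma$ is a function of $U$.

Let $\rho^+$ be the part of $\rho$ with eigenvalues above $4\vartheta$. Let $P_U$ project onto the eigenvectors of $\sigma$ with eigenvalues above $\vartheta$. Its rank is at most $p/64$.

Let $(\alpha_j,f_j)$ be the eigenpairs of $VU\rho U^TV^T$, and let $(\beta_{j'},f'_{j'})$ be those of its mean $\sigma$ over $V$. Expanding $\Phi$ about $\sigma$ gives

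$$\Phi(\sigma)-\mathbb E_V\Phi(\rho)=\mathbb E_V\sum_{j,j'}(f_j^Tf'_{j'})^2\,\vartheta\,(t_{jj'}-1-\log t_{jj'}),\qquad t_{jj'}=\frac{\vartheta+\alpha_j}{\vartheta+\beta_{j'}}.$$

All terms are nonnegative. If $\alpha_j>4\vartheta$ and $\beta_{j'}\le\vartheta$, then $t=t_{jj'}\ge5/2$, and $\vartheta(t-1-\log t)\ge\vartheta t/5\ge\alpha_j/10$. Averaging over the conditioning yields

$$\mathbb E\operatorname{tr}\big[(I-P_U)VU\rho^+U^TV^T\big]\le10\chi_i^k.\tag{IV.4}$$

*Step 3: comparing with $\Sigma$.* Keep the same conditioning. Let $U'$ be an independent copy of $U$. Let $P$ project onto the sum of the ranges of $P_U$ and $P_{U'}$, so its rank is at most $p/32$. For an arbitrary matrix $W$, define

$$F_x(W)=\big(\mathbb E_{U,U'}\|PW(U-U')x\|^2\big)^{1/2}.$$

This is a seminorm in each of $x$ and $W$.

Suppose $x^T(\Sigma+I/p)x\le1$. Then $\mathbb E\|(U-U')x\|^2=2x^T\Sigma x\le2$, so $F_x$ has Haar mean at most $1/4$. By (IV.2), $F_x$ is $\sqrt{2\Lambda/p}$-Lipschitz.

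Apply (IV.1) with $t=1/4$ on a $1/2$-net of this ellipsoid with at most $5^p$ points. Outside a set $\mathcal E_k\subset SO(p)$ of Haar measure at most $5^pe^{-p^2/(32c_0\Lambda)}$, we obtain

$$F_x(W)^2\le x^T(\Sigma+I/p)x\quad\text{for all }x.$$

The set $\mathcal E_k$ is determined by $\mathcal G_k$ and $V_{>i}$. For $V\notin\mathcal E_k$ and every $x$,

$$x^T\Sigma x-\|x\|^2/p\le\mathbb E_{U,U'}\|(I-P)V(U-U')x\|^2\le4\,\mathbb E_U\|(I-P_U)VUx\|^2.$$

Sum this over the eigenvectors of $\rho^+$, weighted by their eigenvalues, and use (IV.4). The result is

$$\mathbb E\big[\mathbf 1_{V_i\notin\mathcal E_k}\operatorname{tr}(\Sigma_k\rho^+)\big]\le1/p+40\chi_i^k.\tag{IV.5}$$

For large $p$, the union of the sets $\mathcal E_k$ has Haar measure at most $e^{-p^2/(64c_0\Lambda)}$. This union is determined by $(\Pi,\mathsf U,V_{>i})$. Applying the data processing inequality to the event that $V_i$ lies in it gives

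$$\Pr\Big[V_i\in\bigcup\nolimits_k\mathcal E_k\Big]\le\frac{64c_0\Lambda(I_i'+1)}{p^2}.\tag{IV.6}$$

*Step 4: summing over messages.* The vectors $\bar U_ka_i=\mathbb E[U_ia_i\mid\mathcal G_k,\mathsf V]$ form a martingale of norm at most one, starting at zero. It changes only when Alice speaks.

If message $k+1$ is hers, let

$$D_k=\mathbb E\big[(\bar U_{k+1}-\bar U_k)^T(\bar U_{k+1}-\bar U_k)\mid\mathcal G_k,\mathsf V\big].$$

This matrix is $\mathcal G_k$-measurable and satisfies $D_k\preceq\Sigma_k$. Stop the martingale at the first $k$ with $V_i\in\mathcal E_k$. Orthogonality of its increments gives

$$\mathbb E\|\mathbb E[U_ia_i\mid\Pi]\|^2\le\mathbb E\|\bar U_{2r}a_i\|^2\le\Pr\Big[V_i\in\bigcup\nolimits_k\mathcal E_k\Big]+\sum_k\mathbb E\big[\mathbf 1_{V_i\notin\mathcal E_k}\operatorname{tr}(D_k\rho_i^k)\big],$$

where the sum has $r$ terms. We replaced $a_ia_i^T$ by $\rho_i^k$ because $D_k$ and the indicator are functions of $(\Pi_k,\mathsf U,V_{\ge i})$.

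Now $\operatorname{tr}(D_k\rho_i^k)\le4\vartheta\operatorname{tr}D_k+\operatorname{tr}(\Sigma_k\rho^+)$ and $\sum_k\mathbb E\operatorname{tr}D_k=\mathbb E\|\bar U_{2r}\|_F^2$. Insert (IV.3), (IV.5) and (IV.6), and sum over $i$. The total is at most

$$\frac{64c_0\Lambda(B+\nu)}{p^2}+\frac{512c_0B}{p^2}+\frac{r\nu}p+40rJ.$$

Dividing by $\nu=Jh$ and using $h\le p$ proves the lemma. ∎

**IV.2 The Data.** Let $p=s-1$, $J=\lfloor b/p^2\rfloor\ge1$, $h=\lfloor R'/c\rfloor$ and $T=2h$, where $c$ is a large constant. Since $R'\le s$, we have $h\le p$. Put

$$q=\lceil T^2/C\rceil,\qquad\beta=\frac T{2\sqrt{Cq}}\le\frac12,$$

and let $\alpha>0$ be a small constant.

Each chain has blocks of features $w_0,\dots,w_T\in\mathbf R^p$. Denote its matrices, in the order in which they are applied, by $W_1,\dots,W_T$, and put $v_t=W_t\cdots W_1e_1$. The chain has two kinds of instances.

- For each $t\ge1$ and each coordinate $j$, take the vector $x$ with $x^Tw=\beta(w_t-W_tw_{t-1})_j$. The owner of $W_t$ receives $q$ copies of it with each label.
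- Alice receives $q$ copies, with label $+1$, of the vector with $x^Tw=\frac{\alpha T}{Cq}(w_0)_1$.

These instances have norm at most one and at most $s$ nonzeros. They use at most $(T+1)b/p\le n$ features. Their number is at most $3(T+T^3/C)b/p\le l$. Pad with unused features and zero instances.

Expanding the losses at zero suggests the following quadratic for each chain:

$$\frac12\sum_t\|w_t\|^2+\frac\mu2\sum_{t\ge1}\|w_t-W_tw_{t-1}\|^2-\alpha T|\xi'(0)|(w_0)_1,\qquad\mu=\frac{\xi''(0)T^2}2.$$

Its minimizer is $\tilde w_t=\alpha c_tv_t$, where the scalars $c_t$ are independent of the matrices and satisfy

$$\mu(c_{t-1}-c_t)=\sum_{j\ge t}c_j\quad(1\le t\le T),\qquad\sum_{j\ge0}c_j=T|\xi'(0)|.$$

Backward induction shows that the $c_t$ are positive and decreasing, with $c_{t-1}\le(1+T/\mu)c_t$. Hence $c_t=\Theta(1)$ and $c_{t-1}-c_t=O(1/T)$.

We compare $\nabla f(\tilde w)$ with the gradient of the quadratic, which is zero. For $|z|\le1/2$, all three losses satisfy $\xi'(z)-\xi'(-z)=2\xi''(0)z+O(z^2)$. The instances of one matrix $W_t$ therefore contribute an error of norm $O(Cq\beta^3\alpha^2/T^2)=O(\alpha^2)$, supported on two blocks. The instances of the second kind contribute $O(\alpha^3)$ per chain.

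Now round all feature values toward zero to multiples of $2^{-\omega}$. By Assumption 1, this changes $\nabla f(\tilde w)$ by at most one. Thus $\|\nabla f(\tilde w)\|=O(\alpha^2\sqrt{JT}+1)$.

An $\epsilon$-accurate $\hat w$ has $f(\hat w)-f^*\le\epsilon Cl\le1$. By strong convexity,

$$\|\hat w-\tilde w\|=O(\alpha^2\sqrt{JT}+1).\tag{IV.7}$$

**IV.3 The Reduction.** Each vector $U_ia_i$ is the vector $v_t$ of some chain for an odd $t$. Let $\hat v_i$ be the projection of the corresponding block $\hat w_t/(\alpha c_t)$ onto the unit ball. If $\alpha$ is small and $T$ is large, (IV.7) shows that a successful run has

$$\frac1\nu\sum_i\|\hat v_i-U_ia_i\|^2\le\frac1{100},\qquad\text{and so}\qquad\frac1\nu\sum_i\hat v_i^TU_ia_i\ge0.9.$$

The last average is always at least $-1$. Fix the shared randomness so that the protocol succeeds with probability at least $3/4$ over the inputs. The expectation of this average is then at least $0.4$.

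Each $\hat v_i$ is a function of the transcript. By the Cauchy–Schwarz inequality, the left side of Lemma IV.1 is at least $0.16$.

If the number $r$ of rounds exceeds $p$, there is nothing to prove. Otherwise, apply the lemma with $B=2rb\omega$. Since $\nu p^2\ge bh/2$,

$$0.16=O\left(\frac{r\,\omega\log^2p}h+\frac{\log^2p}{p^2}\right).$$

For large $p$, this gives $r=\Omega(h/(\omega\log^2p))=\Omega(R'/(\omega\log^2s))$. ∎
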